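# Adaptive Unbiased Client Sampling with Converging Feedback: Minimax Static Regret of Order $T^{1/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning, a server contacts about $K$ of its $N$ clients in each of $T$ rounds and reweights their updates to obtain an unbiased aggregate. Choosing the sampling probabilities to keep the variance small is an online problem with partial feedback. Assuming that the update norms approach their limits at rate $\mathcal O(1/\sqrt t)$, Zeng et al. bounded the static regret of their K-Vib sampler by $\tilde{\mathcal O}(N^{1/3}T^{2/3}/K^{4/3})$. We show that the exponent of $T$ can be halved under the same assumption. Our sampler, K-Anchor, has static regret $\mathcal O(N^{1/3}T^{1/3}/K^{4/3})$ and dynamic regret $\mathcal O(\sqrt T/K)$, each up to an additive start-up cost $\mathcal O(\frac{N}{K^2}\log\log\frac{16N}{K})$. For all $K\le N/2$ and $T\ge N/K$, we determine both minimax regrets up to constant factors, including the start-up cost. The results extend to every convergence rate $t^{-\alpha}$ with $0\le\alpha<1$.

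## 1 Introduction

Cross-device federated learning (FL) minimizes a weighted sum of client objectives,
$$
f(x)=\sum_{i=1}^N\lambda_if_i(x),\qquad \lambda_i\ge0,\quad\sum_{i=1}^N\lambda_i=1.
$$
In round $t$ of FedAvg (McMahan et al., 2017), client $i$ returns a local update $g_i^t$ if it is contacted. An unbiased client sampler draws a set $S^t$ with inclusion probabilities $p_i^t$ and forms $d^t=\sum_{i\in S^t}\lambda_ig_i^t/p_i^t$. The best probabilities depend on the norms of all $N$ updates, but the server sees only the sampled ones.

Borsos et al. (2018) studied this problem with one sample per round and obtained static regret $\tilde{\mathcal O}(N^{1/3}T^{2/3})$. Zeng et al. (2023) extended the approach to independent sampling with budget $K$. Their main result, Theorem 5.2, is the bound $\tilde{\mathcal O}(N^{1/3}T^{2/3}/K^{4/3})$ for K-Vib. To our knowledge, it is the best published bound in this setting. It is stated under their Assumption 5.1, that each weighted update norm is within $\mathcal O(1/\sqrt t)$ of its limit.

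Both papers use convergence to show that the best fixed probability is a good benchmark. Their samplers, however, explore as much as they would for arbitrary bounded feedback. We ask how small the regret can be when the sampler itself exploits convergence.

**Contributions.** We determine the minimax static and dynamic regrets. For the rate $1/\sqrt t$, the results are as follows.

| | Static regret | Dynamic regret |
|---|---|---|
| K-Vib (Zeng et al., 2023) | $\tilde{\mathcal O}\big(\frac{N^{1/3}T^{2/3}}{K^{4/3}}\big)$ | $\tilde{\mathcal O}\big(\frac{N^{1/3}T^{2/3}}{K^{4/3}}\big)$ |
| K-Anchor (Theorem 4.1) | $\mathcal O\big(\frac{N^{1/3}T^{1/3}}{K^{4/3}}+\frac{N\Lambda_T}{K^2}\big)$ | $\mathcal O\big(\frac{\sqrt T}{K}+\frac{N\Lambda_T}{K^2}\big)$ |
| Any sampler, $K\le N/2$, $TK\ge N$ (Theorem 4.2) | $\Omega\big(\frac{N^{1/3}T^{1/3}}{K^{4/3}}+\frac{N\Lambda_T}{K^2}\big)$ | $\Omega\big(\frac{\sqrt T}{K}+\frac{N\Lambda_T}{K^2}\big)$ |

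Here $\Lambda_T=\mathcal O(\log\log(16N/K))$ is an explicit integer. The upper bounds hold for every $K\le N$ and allow the feedback to depend on earlier samples, as it does in FL. K-Anchor does not need to know the horizon, the limits, or the constant in $\mathcal O(1/\sqrt t)$. It does use the exponent of the rate, and we prove that no sampler is optimal for two different exponents.

## 2 Preliminaries

Let $1\le K\le N$ and write $n=N/K$. Powers and reciprocals of vectors are taken coordinatewise. The admissible probabilities are
$$
\Delta=\Big\{p\in(0,1]^N:\ \sum_ip_i=K\Big\}.
$$
The *feedback* of client $i$ is $\pi_t(i)=\lambda_i\|g_i^t\|\in[0,G]$. As for K-Vib, the bound $G$ is an input. When clients are included independently, the variance of $d^t$ is
$$
\mathbb V(S^t)=\ell_t(p^t)-\sum_i\pi_t(i)^2,\qquad\text{where}\quad \ell_t(p)=\sum_i\frac{\pi_t(i)^2}{p_i}.\tag{1}
$$

**Optimal sampling probability.** For $w\ge0$, let $\Phi(w)=\inf_{p\in\Delta}\langle w,1/p\rangle$. As an infimum of linear functions, $\Phi$ is concave, positively homogeneous and superadditive.

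**Lemma 2.1** (Horváth and Richtárik, 2019; Chen et al., 2022).

(a) *If $w>0$, the infimum has a unique minimizer $P(w)$. It has the form $P_i(w)=\min\{1,\sqrt{w_i}/\mu\}$ with $0<\mu\le\frac1K\sum_j\sqrt{w_j}$.*

(b) *If $z\ge0$ and $0<K\max_iz_i\le\sum_iz_i$, then $\Phi(z^2)=(\sum_iz_i)^2/K$.*

Appendix B includes the short proof. Note that $P(cw)=P(w)$ for $c>0$.

## 3 Case Study on Exploration

One example shows why K-Vib cannot attain the faster rate and what that rate should be.

**Example 3.1.** Let $G=1$ and $K\le N/2$. Take $H=\lceil N/2\rceil$ *heavy* clients whose feedback is always $1$, and $Q=\lfloor N/2\rfloor\ge N/3$ *light* clients whose feedback is always $0$. With $\mu=H/K\ge n/2$, Lemma 2.1(b) gives, for every $p\in\Delta$,
$$
\ell_t(p)-\Phi(\pi_t^2)=\sum_i\frac{(\pi_t(i)-\mu p_i)^2}{p_i}\ge\frac{n^2}{4}\sum_{i\text{ light}}p_i.\tag{2}
$$

**Uniform mixing costs $T^{2/3}$.** K-Vib enforces $p_i^t\ge\theta/n$ with $\theta=(n/T)^{1/3}$. By (2), its cumulative excess variance divided by $N^2$ is at least $N^{1/3}T^{2/3}/(12K^{4/3})$, even on this constant sequence. A better rate therefore requires a different algorithm.

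**Convergence limits what a client can hide.** The following heuristic is made rigorous in Appendix D. Suppose a light client may instead report $\delta$ with probability $\epsilon$. Its best sampling probability is then about $\delta\sqrt\epsilon/n$, which reveals about $T\delta\epsilon^{3/2}/n$ nonzero reports. The two cases are hard to distinguish when $\epsilon\approx(n/(T\delta))^{2/3}$, and confusing them costs about $n^{4/3}(T\delta)^{2/3}$ per client. Boundedness permits $\delta=1$, whereas convergence permits only $\delta\approx T^{-1/2}$.

**Old observations need a margin.** A client that reported $0$ in round $s$ may still converge to $1/\sqrt s$. Its exploration rate should therefore depend on when it was last seen.

## 4 Theory of the K-Anchor Sampler

### 4.1 The Online Problem

In round $t$, the server chooses $p^t\in\Delta$. The environment chooses $\pi_t\in[0,G]^N$, possibly at random and with knowledge of $p^t$ and the past. Then $S^t$ is drawn with inclusion probabilities $p^t$, and the server observes $\pi_t(i)$ for $i\in S^t$. Define
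$$
\mathrm{Regret}_S(T)=\sum_{t=1}^T\ell_t(p^t)-\Phi\Big(\sum_{t=1}^T\pi_t^2\Big),\qquad
\mathrm{Regret}_D(T)=\sum_{t=1}^T\big(\ell_t(p^t)-\Phi(\pi_t^2)\big).
$$
Superadditivity gives $\mathrm{Regret}_S\le\mathrm{Regret}_D$. By (1), the dynamic regret is the cumulative variance in excess of an oracle that sees all current norms.

Zeng et al. report their rate after dividing by $N^2$ (see the remark closing their Appendix D) and suppressing $G^2$. To compare on the same scale, we write
$$
\mathcal R_S=\frac{\mathrm{Regret}_S(T)}{N^2G^2},\qquad \mathcal R_D=\frac{\mathrm{Regret}_D(T)}{N^2G^2}.
$$

**Definition 4.1.** An *envelope with exponent* $\alpha\in[0,1)$ is a sequence $1=\delta_0\ge\delta_1\ge\delta_2\ge\dots>0$ such that $t^\alpha\delta_t$ is nondecreasing for $t\ge1$.

**Assumption 4.1** (Converging feedback). For some constant $\kappa\ge1$, almost surely there is a vector $\pi_*$ such that $|\pi_t(i)-\pi_*(i)|\le\kappa G\delta_t$ for all $i$ and $t$.

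The server knows the envelope but not $\kappa$. The vector $\pi_*$ may depend on the whole trajectory. The condition $|\pi_t(i)-\pi_*(i)|\le C/\sqrt t$ of Zeng et al. is covered by $\delta_t=t^{-1/2}$ and $\kappa=\max\{1,C/G\}$.

**Notation.** Let $D_t=t\delta_t$, so that $D_t/t^{1-\alpha}$ is nondecreasing. Let $\tau=\min\{t:D_t\ge64n\}$, and define
$$
s_0=0,\qquad s_{j+1}=s_j+\lceil n/\delta_{s_j}\rceil,\qquad \Lambda_T=\#\{j\ge0:\ s_j<\min(T,\tau)\}.
$$
Roughly, $s_j$ is the time of the $j$-th visit to a client that keeps reporting zero.

### 4.2 Upper Bounds on the Regret

Divide all feedback by $G$. Let $\sigma_t(i)$ be the last round before $t$ in which client $i$ was sampled. If there is none, set $\sigma_t(i)=0$, with the convention $\pi_0(i)=0$. The *margin* and the *anchor* of the client are
$$
r_t(i)=\delta_{\sigma_t(i)},\qquad u_t(i)=\min\{1,\ \pi_{\sigma_t(i)}(i)+r_t(i)\}.
$$

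> **Algorithm 1: K-Anchor Sampler**
>
> **Input:** $N$, $K$, $G$ and the envelope $\delta$.
>
> 1. For $t=1,\dots,\tau$, draw $S^t$ with $p^t=P(u_t^2)$.
> 2. For $m=\tau,2\tau,4\tau,\dots$:
>    - Set $k_m=(D_m/n)^{2/3}$, $\gamma=(m/k_m)\,u_{m+1}^2$ and $W\leftarrow\gamma$.
>    - For $t=m+1,\dots,2m$, draw $S^t$ with $p^t=P(W)$, and update $W(i)\leftarrow W(i)+\pi_t(i)^2/p_i^t$ for $i\in S^t$.

The inner loop is the follow-the-regularized-leader (FTRL) update of Borsos et al. and Zeng et al., with two changes. There is no uniform mixing, and the regularizer is client-specific: it equals $m/k_m$ fictitious rounds in which each client reports its anchor. Each round requires one sort, as in K-Vib.

**Theorem 4.1** (Expected regret with partial feedback). *Under Assumption 4.1, for all $1\le K\le N$ and $T\ge1$, Algorithm 1 satisfies*
$$
\mathbb E[\mathcal R_S]\le\frac{948\kappa^3}{1-\alpha}\cdot\frac{N^{1/3}D_T^{2/3}}{K^{4/3}}+27\kappa^2\frac{N\Lambda_T}{K^2},
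\qquad
\mathbb E[\mathcal R_D]\le\frac{232\kappa^3}{1-\alpha}\cdot\frac{D_T}{K}+27\kappa^2\frac{N\Lambda_T}{K^2}.
$$

*Proof sketch.* In the first phase, each round costs $\mathcal O(n\sum_ir_t(i))$, and client $i$ is sampled with probability at least $r_t(i)/n$. Large margins are thus refreshed quickly, which yields the $\Lambda_T$ term.

In a block $(m,2m]$, the regularizer has nearly the same minimizer as the true cost. Its penalty is therefore $\mathcal O(nD_m/\sqrt{k_m})$ per client. The stability term telescopes to $\mathcal O(n^2k_m)$ per client, and our choice of $k_m$ balances the two. A martingale estimate handles the dependence of the comparator on the samples. Appendix C gives the full proof. ∎

**Corollary 4.1** (The setting of Zeng et al.). *Suppose $|\pi_t(i)-\pi_*(i)|\le C/\sqrt t$, and run Algorithm 1 with $\delta_t=t^{-1/2}$. With constants depending only on $C/G$,*
$$
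\mathbb E[\mathcal R_S]=\mathcal O\Big(\frac{N^{1/3}T^{1/3}}{K^{4/3}}+\frac N{K^2}\log\log\frac{16N}K\Big),\qquad
\mathbb E[\mathcal R_D]=\mathcal O\Big(\frac{\sqrt T}{K}+\frac N{K^2}\log\log\frac{16N}K\Big).
$$

This follows from Theorem 4.1 and Lemma B.3.

**Comparison with K-Vib.** If $C$ is known, one can take $\delta_t=\min\{1,C/(G\sqrt t)\}$ and $\kappa=1$. If nothing beyond boundedness is known, one can take $\delta_t\equiv1$ and $\kappa=1$. For every envelope and $T\ge n$, we have $D_T\le T$ and $\Lambda_T=\mathcal O(1+\log(T/n))$ by Lemma B.3. So for fixed $\alpha$ and $\kappa$, our static bound is at most $\mathcal O(N^{1/3}T^{2/3}/K^{4/3})$ throughout the range $TK\ge N$ of the K-Vib theorem.

### 4.3 Lower Bounds on the Regret

**Theorem 4.2** (Minimax optimality). *Fix an envelope with exponent $\alpha$, and let $K\le N/2$ and $T\ge N/K$. There is $c_\alpha>0$, depending only on $\alpha$, such that every sampler satisfies*
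$$
\sup\mathbb E[\mathcal R_S]\ge c_\alpha\Big(\frac{N^{1/3}D_T^{2/3}}{K^{4/3}}+\frac{N\Lambda_T}{K^2}\Big),\qquad
\sup\mathbb E[\mathcal R_D]\ge c_\alpha\Big(\frac{D_T}{K}+\frac{N\Lambda_T}{K^2}\Big).
$$
*The suprema are over deterministic sequences satisfying Assumption 4.1 with $\kappa=1$. The sampler may know $T$.*

*Proof sketch.* In Example 3.1, we let each light client independently either stay at zero or become active at one of several times. A Lagrangian identity splits the regret over clients. In each time window, the sampler pays either for checking a silent client or for overlooking an active one. Appendix D gives the full proof. ∎

For $\delta_t=t^{-1/2}$ and $T=\lceil(N/K)^2\rceil$, both minimax regrets are $\Theta(\frac N{K^2}\log\log\frac{16N}K)$ by Lemma B.3. Hence the iterated logarithm in Corollary 4.1 cannot be removed.

The last result explains why the envelope is an input.

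**Theorem 4.3** (No adaptation to the exponent). *Let $G=1$ and $K\le N/2$. Suppose a sampler has $\mathbb E[\mathrm{Regret}_S(T)]\le R$ on Example 3.1, where $R\ge n^2$. Then for every envelope, some deterministic sequence satisfying Assumption 4.1 with $\kappa=1$ forces*
$$
\mathbb E[\mathrm{Regret}_S(T)]\ge\frac{n^4D_T^2}{1024R^2}-16R.
$$

In particular, fix $N$, $K$ and $0\le\alpha<\alpha'<1$. A sampler with the optimal static rate for the envelope $t^{-\alpha'}$ exceeds the optimal rate for $t^{-\alpha}$ by a factor $\Omega(T^{4(\alpha'-\alpha)/3})$.

## 5 Discussion & Conclusion

**Extension & Limitation.** Our regret proofs use only the inclusion probabilities. Independence is needed only to interpret $\ell_t$ through (1), so the bounds also cover the single-sample protocol of Borsos et al.

Assumption 4.1 is an almost-sure condition. Persistent bounded minibatch noise fits the envelope $\min\{1,\zeta+t^{-1/2}\}$, but convergence in expectation alone is not covered. By Theorem 4.3, every sampler with rate $T^{1/3}$ must give up the $T^{2/3}$ guarantee on arbitrary bounded feedback. We do not claim optimality for $K>N/2$. We have not optimized the constants, and we report no experiments.

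In conclusion, when feedback converges at rate $1/\sqrt t$, the optimal static and dynamic regrets grow as $T^{1/3}$ and $T^{1/2}$. One sampler attains both, with the optimal dependence on the number of clients and the budget.

## References

- Z. Borsos, A. Krause, K. Y. Levy. Online variance reduction for stochastic optimization. *COLT*, 2018.
- A. Carpentier, R. Munos. Minimax number of strata for online stratified sampling given noisy samples. arXiv:1205.4095, 2012.
- N. Cesa-Bianchi, O. Dekel, O. Shamir. Online learning with switching costs and other adaptive adversaries. *NeurIPS*, 2013.
- W. Chen, S. Horváth, P. Richtárik. Optimal client sampling for federated learning. *TMLR*, 2022.
- A. El Hanchi, D. A. Stephens. Adaptive importance sampling for finite-sum optimization and sampling with decreasing step-sizes. *NeurIPS*, 2020.
- S. Horváth, P. Richtárik. Nonconvex variance reduced optimization with arbitrary sampling. *ICML*, 2019.
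- H. B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
- H. Namkoong, A. Sinha, S. Yadlowsky, J. C. Duchi. Adaptive sampling probabilities for non-smooth optimization. *ICML*, 2017.
- G. Noarov, R. Fogliato, M. Bertran, A. Roth. Stronger Neyman regret guarantees for adaptive experimental design. arXiv:2502.17427, 2025.
- V. Perchet, P. Rigollet, S. Chassang, E. Snowberg. Batched bandit problems. *Annals of Statistics*, 2016.
- A. Rakhlin, K. Sridharan. Online learning with predictable sequences. *COLT*, 2013.
- F. Salehi, L. E. Celis, P. Thiran. Stochastic optimization with bandit sampling. arXiv:1708.02544, 2017.
- S. U. Stich, A. Raj, M. Jaggi. Safe adaptive importance sampling. *NeurIPS*, 2017.
- D. Zeng, Z. Xu, Y. Pan, X. Luo, Q. Wang, X. Tang. Enhanced federated optimization: Adaptive unbiased client sampling with reduced variance. arXiv:2310.02698, 2023; *TMLR*, 2025. Statement numbers refer to the arXiv preprint.
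- B. Zhao, L. Wang, Z. Liu, Z. Zhang, J. Zhou, C. Chen, M. Kolar. Adaptive client sampling in federated learning via online learning with bandit feedback. *JMLR* 26(8), 2025.

## Appendix A. Related Work

**Online Variance Reduction.** Namkoong et al. (2017) and Salehi et al. (2017) posed importance sampling as a bandit problem. The FTRL scheme with a $1/p$ regularizer is due to Borsos et al. (2018), who also introduced the convergence condition to compare the static and dynamic benchmarks. El Hanchi and Stephens (2020) sample according to the last observed norms, subject to a common probability floor. They obtain dynamic regret $\mathcal O(T^{2/3})$ for SGD with step sizes $\mathcal O(1/t)$, under hypotheses different from ours. Our first phase takes their last-observation rule and replaces the floor by individual margins. Sampling from bounds on stale norms appears in Stich et al. (2017). Adding predictions to FTRL is a standard idea (Rakhlin and Sridharan, 2013).

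**Client Sampling in FL.** Chen et al. (2022) give the optimal independent sampler when all norms are known. Zeng et al. (2023), the closest work to ours, treat partial feedback. Zhao et al. (2025) use mirror descent and bound dynamic regret through the total variation of the comparator sequence.

**Adaptive Allocation.** Carpentier and Munos (2012) analyze upper confidence bounds for stratified Monte Carlo. Their lower bound pairs high-variance strata with rare Bernoulli strata, and our rare-report instance adapts that construction. Noarov et al. (2025) obtain logarithmic regret for two-arm Neyman allocation when outcomes are bounded away from zero. Our assumption permits zero limits. Time grids satisfying $s_{j+1}\approx n\sqrt{s_j}$, with doubly logarithmic length, are familiar from batched bandits (Cesa-Bianchi et al., 2013; Perchet et al., 2016). Here such a grid arises without any batching constraint.

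## Appendix B. Useful Lemmas

Throughout the proofs, $G=1$.

*Proof of Lemma 2.1.* By continuity, some $\mu>0$ satisfies $\sum_i\min\{1,\sqrt{w_i}/\mu\}=K$. This implies $K\le\sum_i\sqrt{w_i}/\mu$. The number $\min\{1,\sqrt{w_i}/\mu\}$ uniquely minimizes $w_i/p+\mu^2p$ over $p\in(0,1]$. Summing over $i$ proves (a).

In (b), Cauchy–Schwarz gives the lower bound. For the upper bound, take $p_i=(1-\theta)Kz_i/\sum_jz_j+\theta K/N$ and let $\theta\downarrow0$. ∎

The next lemma remains valid when some probabilities equal one.

**Lemma B.1** (Excess cost). *Let $w>0$ and $p=P(w)$. For all $w'\ge0$ and $q\in\Delta$,*
$$
\langle w',1/p\rangle-\Phi(w')\le\sum_i\frac{(\sqrt{w_i'}-\sqrt{w_i})^2}{p_i},\tag{3}
$$
$$
\langle w,1/q\rangle-\Phi(w)\ge\sum_iw_iq_i\Big(\frac1{q_i}-\frac1{p_i}\Big)^2.\tag{4}
$$
*Moreover, for $u\in(0,1]^N$ and $z\ge0$,*
$$
P_i(u^2)\ge\frac{u_i}n,\qquad \langle z^2,1/P(u^2)\rangle-\Phi(z^2)\le n\sum_i\frac{(z_i-u_i)^2}{u_i}.\tag{5}
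$$

*Proof.* Take $\mu$ from Lemma 2.1. For any $q\in\Delta$,
$$
\langle w',1/p-1/q\rangle=\sum_i\Big[\Big(\frac{w_i'}{p_i}+\mu^2p_i\Big)-\Big(\frac{w_i'}{q_i}+\mu^2q_i\Big)\Big].
$$
The second parenthesis is at least $2\mu\sqrt{w_i'}$, so the $i$-th summand is at most $(\sqrt{w_i'}-\mu p_i)^2/p_i$. There are three cases.

- If $\sqrt{w_i}\le\mu$, then $\mu p_i=\sqrt{w_i}$, which gives the term in (3).
- If $\sqrt{w_i'}<\mu<\sqrt{w_i}$, then $p_i=1$ and $(\mu-\sqrt{w_i'})^2\le(\sqrt{w_i}-\sqrt{w_i'})^2$.
- If $\sqrt{w_i}>\mu$ and $\sqrt{w_i'}\ge\mu$, then $p_i=1$ minimizes $w_i'/p+\mu^2p$ on $(0,1]$, so the summand is nonpositive.

Taking the supremum over $q$ proves (3).

For (4), multiply the identity
$$
\frac1{q_i}-\frac1{p_i}=-\frac{q_i-p_i}{p_i^2}+q_i\Big(\frac1{q_i}-\frac1{p_i}\Big)^2
$$
by $w_i$ and sum. The linear part is nonnegative by first-order optimality of $p$.

For $w=u^2$ we have $\mu\le n$. Since $u_i/n\le1$, this gives the first claim in (5). The second then follows from (3). ∎

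**Lemma B.2** (Waiting for an event). *Let $(E_t)_{t\in I}$ be finitely many events adapted to a filtration $(\mathcal G_t)$. Let $Y=\sum_{t\in I}\Pr(E_t\mid\mathcal G_{t-1})$, and let $A$ be the event that none of them occurs. Then $\Pr(A^c)\le\mathbb EY$ and $\mathbb E[\mathbb 1_AY]\le1$.*

*Proof.* The first claim is the union bound. For the second, bound $\mathbb 1_A$ in the $t$-th summand by the indicator that no event occurred before $t$. The resulting expectation is the probability that the first occurrence is at $t$. These probabilities sum to at most one. ∎

**Lemma B.3** (Size of $\Lambda_T$). *For $1\le j<\Lambda_T$, we have $s_{j+1}\ge\frac{65}{64}s_j$. Hence $\Lambda_T=\mathcal O(1+\log(T/n))$ for $T\ge n$. If $\delta_t=t^{-1/2}$, then $\Lambda_T=\mathcal O(\log\log16n)$ for all $T$, and $\Lambda_T=\Theta(\log\log16n)$ for $T\ge n^2$.*

*Proof.* For such $j$ we have $D_{s_j}<64n$, so $n/\delta_{s_j}>s_j/64$. Together with $s_1\ge n$, this proves the first two claims.

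Now let $\delta_t=t^{-1/2}$, so that $\tau=\lceil4096n^2\rceil$. From $s_{j+1}\ge n\sqrt{s_j}$ we get $s_j\ge n^{2-2^{1-j}}$ for $j\ge1$. This reaches $n^2/2$ within $\mathcal O(\log\log16n)$ steps. Geometric growth then reaches $\tau$ in $\mathcal O(1)$ further steps.

Conversely, $s_1\le2n$, and $s_{j+1}\le66n\sqrt{s_j}$ for $1\le j<\Lambda_T$. For $T\ge n^2$, induction gives
$$
n^2\le s_{\Lambda_T}\le(66n)^{2-2^{1-\Lambda_T}}.
$$
Thus $2^{\Lambda_T}\ge\log(66n)/\log66$. Since also $\Lambda_T\ge1$, the lower bound follows. ∎

## Appendix C. Detailed Proof of Theorem 4.1

Assumption 4.1 gives $|\pi_t(i)-\pi_s(i)|\le2\kappa\delta_s$ for $1\le s\le t$. Hence, for all $t'\ge t$,
$$
\delta_{t-1}\le r_t(i)\le u_t(i)\le1,\qquad|\pi_{t'}(i)-u_t(i)|\le3\kappa r_t(i),\qquad\pi_{t'}(i)\le2\kappa u_t(i).\tag{6}
$$
These inequalities also hold for a client that has not yet been sampled, since then $r_t(i)=u_t(i)=1$. Combining (5) and (6), for $t'\ge t$,
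$$
\ell_{t'}(P(u_t^2))-\Phi(\pi_{t'}^2)\le9\kappa^2n\sum_ir_t(i).\tag{7}
$$

### C.1 The First Phase

**Lemma C.1.** *The expected dynamic regret of rounds $1,\dots,\min(T,\tau)$ is at most $27\kappa^2Nn^2\Lambda_T$. Moreover, $\mathbb E\,r_{\tau+1}(i)\le3\delta_\tau$ for every $i$.*

*Proof.* Fix $i$. By (5), $p_i^t\ge r_t(i)/n$ throughout this phase. Put round $t\le\min(T,\tau)$ in group $j$ if $\sigma_t(i)\in[s_j,s_{j+1})$. Only the groups $0\le j<\Lambda_T$ occur.

The rounds of group $j$ with $t\le s_{j+1}$ lie in $(s_j,s_{j+1}]$. Their margins sum to at most $\delta_{s_j}\lceil n/\delta_{s_j}\rceil\le2n$.

Among the rounds of group $j$ with $t>s_{j+1}$, client $i$ is sampled at most once, because such a sample ends the group. Membership in the group is determined before sampling. So the expected sum of $p_i^t$ over these rounds is at most $1$, and the expected sum of their margins is at most $n$.

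Therefore $\mathbb E\sum_{t\le\min(T,\tau)}r_t(i)\le3n\Lambda_T$, and (7) proves the first claim.

For the second claim, let $A$ be the event that $i$ is not sampled in $(\lfloor\tau/2\rfloor,\tau]$. Off $A$, we have $\sigma_{\tau+1}(i)\ge\tau/2$, so $r_{\tau+1}(i)\le2\delta_\tau$. On $A$, each of these at least $\tau/2$ rounds has $p_i^t\ge r_{\tau+1}(i)/n$. Lemma B.2 then gives $\mathbb E[\mathbb 1_Ar_{\tau+1}(i)]\le2n/\tau\le\delta_\tau$. ∎

### C.2 One Block

Fix a block $(m,2m]$ and consider its first $m'$ rounds, where $1\le m'\le m$. Abbreviate
$$
u=u_{m+1},\quad r=r_{m+1},\quad k=k_m\ge16,\quad h=m/k,\quad\gamma=hu^2,\quad\rho=\frac1{\delta_m}\sum_ir_i\ge N.
$$
Since $m\delta_m=nk^{3/2}$, we have
$$
\frac{nm}{\sqrt k}\sum_ir_i=n^2k\rho,\qquad mu_i\ge nk^{3/2}.\tag{8}
$$

In this subsection, all expectations are conditional on the history through round $m$, and we renumber the block's rounds as $t=1,\dots,m'$. Define
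$$
x_t=\pi_t^2,\qquad\hat x_t(i)=\frac{x_t(i)\mathbb 1_{i\in S^t}}{p_i^t},\qquad V_t=\gamma+\sum_{s\le t}x_s,\qquad W_t=\gamma+\sum_{s\le t}\hat x_s.
$$
Thus $p^t=P(W_{t-1})$. Write $V=V_{m'}$, $W=W_{m'}$ and $L=V-\gamma$.

Let $\mathbb E_t$ condition on everything determined before $S^t$ is drawn, including $x_t$. Then $\mathbb E_t\hat x_t=x_t$. By induction on $t$, all these variables and $1/p^t$ are bounded, so all expectations below exist.

Put $B_i^2=W(i)+\frac N{K^2}\sum_jW(j)$. Lemma 2.1(a), Cauchy–Schwarz and $W_{t-1}\le W$ give the first inequality below. The second follows from $\mathbb EW(j)=\mathbb EV(j)\le2m$:
$$
\frac1{p_i^t}\le\frac{B_i}{\sqrt{W_{t-1}(i)}},\qquad\mathbb EB_i^2\le4n^2m.\tag{9}
$$
Finally, (6) gives $x_t(i)\le X_i:=4\kappa^2u_i^2$.

**Lemma C.2** (Estimation error). *For every $i$,*
$$
\mathbb E\frac{(W(i)-V(i))^2}{V(i)}\le96\kappa^4u_in\sqrt k.
$$

*Proof.* Drop the index $i$, and let $M_t=W_t-V_t$. The variable $V_t\ge V_{t-1}$ is determined before $S^t$ is drawn. Therefore
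$$
\mathbb E_t\frac{M_t^2}{V_t}\le\frac{M_{t-1}^2}{V_{t-1}}+\frac{Xx_t}{p^tV_t}.
$$
Considering the cases $V_t\ge W_{t-1}$ and $V_t<W_{t-1}$ shows that $1/V_t\le1/W_{t-1}+W_{t-1}^{1/2}/V_t^{3/2}$. We sum over $t$, use unbiasedness in the first term, and then apply (9) pathwise:
$$
\mathbb E\frac{M_{m'}^2}{V}\le X\,\mathbb E\sum_t\Big(\frac{\hat x_t}{p^tW_{t-1}}+\frac{x_tW_{t-1}^{1/2}}{p^tV_t^{3/2}}\Big)\le X\,\mathbb E\Big[B\sum_t\Big(\frac{\hat x_t}{W_{t-1}^{3/2}}+\frac{x_t}{V_t^{3/2}}\Big)\Big].
$$
Comparison with an integral gives $\sum_tx_t/V_t^{3/2}\le2/\sqrt\gamma$. By (9), $\hat x_t/W_{t-1}^{1/2}\le XB/\gamma$, so
$$
\begin{aligned}
\frac{\hat x_t}{W_{t-1}^{3/2}}&=\frac{\hat x_t}{W_{t-1}^{1/2}W_t}+\frac{\hat x_t}{W_{t-1}^{1/2}}\cdot\frac{\hat x_t}{W_{t-1}W_t}\\
&\le2\big(W_{t-1}^{-1/2}-W_t^{-1/2}\big)+\frac{XB}\gamma\big(W_{t-1}^{-1}-W_t^{-1}\big).
\end{aligned}
$$
Both differences telescope. Hence
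$$
\mathbb E\frac{M_{m'}^2}V\le\frac{4X\,\mathbb EB}{\sqrt\gamma}+\frac{X^2\,\mathbb EB^2}{\gamma^2}\le32\kappa^2un\sqrt k+\frac{64\kappa^4n^2k^2}m.
$$
The inequality in (8) completes the proof. ∎

**Lemma C.3** (Regret of a block). *The expected static regret of these $m'$ rounds is at most $79\kappa^3n^2k\rho$. Their expected dynamic regret is at most $29\kappa^3nD_m\rho$.*

*Proof.* By unbiasedness, the expected static regret is the expectation of
$$
\underbrace{\sum_t\langle\hat x_t,1/p^t\rangle-\Phi(W)+\Phi(\gamma)}_{(A)}+\underbrace{\Phi(V)-\Phi(\gamma)-\Phi(L)}_{(B)}+\underbrace{\Phi(W)-\Phi(V)}_{(C)}.
$$

**Bounding (A).** We have $\langle\hat x_t,1/p^t\rangle=\langle W_t,1/p^t\rangle-\Phi(W_{t-1})$. Apply (3), then $\hat x_t(i)\le X_i/p_i^t$, and then (9):
$$
(A)\le\sum_{i,t}\frac{\hat x_t(i)^2}{p_i^tW_t(i)}\le\sum_iX_iB_i^2\sum_t\frac{\hat x_t(i)}{W_{t-1}(i)W_t(i)}\le\sum_i\frac{X_iB_i^2}{\gamma_i}.
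$$
Thus $\mathbb E(A)\le16\kappa^2Nn^2k$.

**Bounding (B).** Let $z=\sqrt{L/m'}$ and $v=\sqrt{V/(h+m')}$. By (6), $|z_i-u_i|\le3\kappa r_i$. Also, $v_i\in(0,1]$ lies between $u_i$ and $z_i$. Put $\bar p=P(V)=P(v^2)$. Applying (5) twice and using $(h+m')v^2=hu^2+m'z^2$, we get
$$
\begin{aligned}
(B)&=h\big[\langle u^2,1/\bar p\rangle-\Phi(u^2)\big]+m'\big[\langle z^2,1/\bar p\rangle-\Phi(z^2)\big]\\
&\le n\sum_i\frac{h(u_i-v_i)^2+m'(z_i-v_i)^2}{v_i}=2n\sum_i\big[(h+m')v_i-hu_i-m'z_i\big].
\end{aligned}
$$
Since $(h+m')^2v_i^2=(hu_i+m'z_i)^2+hm'(u_i-z_i)^2$, each bracket in the last sum is at most $\sqrt{hm}\,|u_i-z_i|$. By (8), $(B)\le6\kappa n^2k\rho$.

**Bounding (C).** Let $M=W-V$, $q=P(u^2)$ and $e=1/\bar p-1/q$. By the definition of $\Phi$, $(C)\le\langle M,1/\bar p\rangle$. The vector $q$ is fixed at the start of the block, so $\mathbb E\langle M,1/q\rangle=0$. Young's inequality gives
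$$
\mathbb E(C)\le\mathbb E\langle M,e\rangle\le\frac{\sqrt k}{2\kappa}\sum_i\mathbb E\frac{M(i)^2}{V(i)q_i}+\frac\kappa{2\sqrt k}\,\mathbb E\sum_iV(i)q_ie_i^2.
$$
By Lemma C.2 and $q_i\ge u_i/n$, the first term is at most $48\kappa^3Nn^2k$. By (4), (5) and (6),
$$
\sum_iV(i)q_ie_i^2\le\langle V,1/q\rangle-\Phi(V)\le(h+m')n\sum_i\frac{(v_i-u_i)^2}{u_i}\le18\kappa^2nm\sum_ir_i.
$$
By (8), the second term is therefore at most $9\kappa^3n^2k\rho$.

**Summary.** Adding these bounds and using $\rho\ge N$ proves the static claim. By (7), the dynamic regret exceeds the static regret by
$$
\Phi(L)-\sum_t\Phi(x_t)\le\sum_t\big(\ell_t(q)-\Phi(x_t)\big)\le9\kappa^2nD_m\rho.
$$
Since $nk=D_m/\sqrt k\le D_m/4$, the dynamic claim follows. ∎

**Lemma C.4** (Refreshing an anchor). *In a full block, each client remains unsampled with conditional probability at most $1/4$.*

*Proof.* Take $m'=m$, and let $A$ be this event for client $i$. By (9), $p_i^t\ge\sqrt{\gamma_i}/B_i$ in every round. Lemma B.2 gives $\mathbb E[\mathbb 1_A/B_i]\le1/(m\sqrt{\gamma_i})$. By Hölder's inequality, (9) and (8),
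$$
\Pr(A)^3\le\big(\mathbb E[\mathbb 1_A/B_i]\big)^2\,\mathbb EB_i^2\le\frac{4n^2k}{m^2u_i^2}\le\frac4{k^2}\le\frac1{64}.\qquad∎
$$

### C.3 Putting the Bounds Together

We return to unconditional expectations. At every block start, $\mathbb E\,r_{m+1}(i)\le4\delta_m$. Indeed, Lemma C.1 gives this for $m=\tau$, and Lemma C.4 gives the induction step
$$
\mathbb E\,r_{2m+1}(i)\le\delta_m+\tfrac14\mathbb E\,r_{m+1}(i)\le2\delta_m\le4\delta_{2m}.
$$
So $\mathbb E\rho\le4N$ in every block.

Since $D_t/t^{1-\alpha}$ is nondecreasing and $1-2^{-y}\ge y/2$ on $[0,1]$, the sums over block starts $m<T$ satisfy
$$
\sum_mk_m\le\frac3{1-\alpha}\Big(\frac{D_T}n\Big)^{2/3},\qquad\sum_mD_m\le\frac{2D_T}{1-\alpha}.
$$
By superadditivity of $\Phi$, the total static regret is at most the dynamic regret of the first phase plus the static regrets of the blocks. Lemmas C.1 and C.3 now give
$$
\begin{aligned}
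\mathbb E[\mathrm{Regret}_S(T)]&\le27\kappa^2Nn^2\Lambda_T+\frac{948\kappa^3}{1-\alpha}Nn^2(D_T/n)^{2/3},\\
\mathbb E[\mathrm{Regret}_D(T)]&\le27\kappa^2Nn^2\Lambda_T+\frac{232\kappa^3}{1-\alpha}NnD_T.
\end{aligned}
$$
Dividing by $N^2$ proves Theorem 4.1. ∎

## Appendix D. Detailed Proofs of the Lower Bounds

### D.1 A Family of Hard Sequences

Let $K\le N/2$, and keep the $H$ heavy clients of Example 3.1. Fix $\epsilon\in(0,1]$. For $j=1,\dots,J$, fix disjoint nonempty windows of rounds $I_j=(t_j,t_j']\subseteq[1,T]$ and amplitudes $a_j\in(0,1]$. Put
$$
\nu_j=\epsilon^{3/2}a_j|I_j|/n.
$$
Draw independent Bernoulli($\epsilon$) marks $\xi_t(i)$. Each light client has one of the following types:

- Type $0$ always reports $0$.
- Type $j\ge1$ reports $0$ for $t\le t_j$, and $a_j\xi_t(i)$ for all $t_j<t\le T$.

**Splitting the regret.** Fix all types. Let
$$
y_t(i)=\sqrt{\mathbb E\pi_t(i)^2},\qquad z_i=\Big(\frac1T\sum_ty_t(i)^2\Big)^{1/2},\qquad\mu=\frac1K\sum_iz_i\in[n/2,n].
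$$
Since $\mu\ge1$, Jensen's inequality and Lemma 2.1(b) give $\mathbb E\Phi(\sum_t\pi_t^2)\le TK\mu^2$. The marks of round $t$ are independent of $p^t$. Therefore
$$
\mathbb E[\mathrm{Regret}_S(T)]\ge\mathbb E\sum_{t,i}\frac{y_t(i)^2}{p_i^t}-TK\mu^2=\sum_iR_i,\tag{10}
$$
where
$$
R_i=\mathbb E\sum_t\frac{(y_t(i)-\mu p_i^t)^2}{p_i^t}-2\mu\Big(Tz_i-\sum_ty_t(i)\Big).
$$
The equality in (10) follows by expanding the squares and using $\sum_ip_i^t=K$. Heavy clients and clients of type $0$ have $R_i\ge0$.

**Bounding one client's share.** Fix a light client $i$ and the types of all other clients. Let $\mathbb E^j$ denote expectation when $i$ has type $j$. Put $Y_j=\epsilon\sum_{t\in I_j}p_i^t$. Let $A_j$ be the event that no $t\in I_j$ has both $i\in S^t$ and $\xi_t(i)=1$. Lemma B.2 gives
$$
\mathbb E^0[\mathbb 1_{A_j^c}]\le\mathbb E^0Y_j,\qquad\mathbb E^0[\mathbb 1_{A_j}Y_j]\le1.\tag{11}
$$
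If $i$ has type $0$, then because the windows are disjoint,
$$
R_i=\mu^2\,\mathbb E^0\sum_tp_i^t\ge\frac{n^2}{4\epsilon}\sum_j\mathbb E^0Y_j.\tag{12}
$$

Suppose instead that $i$ has type $j\ge1$. Since $\sqrt{T(T-t_j)}\le T-t_j/2$, the term subtracted in $R_i$ is at most $na_jt_j$. In the nonnegative sum, keep only the rounds of $I_j$, and only on the event $A_j$. The inequality $(y-\mu p)^2/p\ge y^2/(2p)-n^2p$ and Cauchy–Schwarz give
$$
\sum_{t\in I_j}\frac{(y_t(i)-\mu p_i^t)^2}{p_i^t}\ge\frac{n^2}\epsilon\Big(\frac{\nu_j^2}{2Y_j}-Y_j\Big).
$$
Couple the runs with types $0$ and $j$ by using the same marks and the same sampler randomness. They give the server identical observations until $i$ is sampled with mark one after round $t_j$. So $A_j$ is the same event in both runs, and on it $Y_j$ has the same value. With (11), this yields
$$
R_i\ge\frac{n^2}\epsilon\Big(\frac{\nu_j^2}2\,\mathbb E^0\Big[\frac{\mathbb 1_{A_j}}{Y_j}\Big]-1\Big)-na_jt_j.\tag{13}
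$$

**Lemma D.1.** *Suppose that $\nu_j\ge1$ and $a_jt_j\le64n$ for all $j$, and that $\sum_j\nu_j^{-2}\le Z$ for some $Z\ge1$. Then for every sampler, some fixed choice of types and marks gives*
$$
\mathbb E[\mathrm{Regret}_S(T)]\ge\frac{Nn^2J}{7200\,\epsilon\sqrt Z}.
$$

*Proof.* Let $\eta=1/(400\sqrt Z)$. Give each light client type $j\ge1$ with probability $\eta^2/\nu_j^2$, independently across clients. Type $0$ receives the remaining probability, which is at least $1/2$. Conditional on the other types, (12) and (13) show that the average of $R_i$ is at least
$$
\frac{n^2}\epsilon\sum_{j=1}^J\Big(\frac18\mathbb E^0Y_j+\frac{\eta^2}2\mathbb E^0\Big[\frac{\mathbb 1_{A_j}}{Y_j}\Big]-65\eta^2\Big).
$$
Split $\frac18\mathbb E^0Y_j$ into two halves. By (11), one half is at least $\frac1{16}\mathbb E^0[\mathbb 1_{A_j^c}]\ge\frac\eta3\mathbb E^0[\mathbb 1_{A_j^c}]$. For the other half, use $Y_j/16+\eta^2/(2Y_j)\ge\eta/3$ on $A_j$. Each summand is therefore at least $\eta/3-65\eta^2\ge\eta/6$.

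Summing over the $Q\ge N/3$ light clients in (10) proves the bound on average over types and marks. Hence it holds for some realization. ∎

### D.2 Proof of Theorem 4.2

We apply Lemma D.1 three times. Each sequence is continued after round $T$ by its limit $\pi_*$, and satisfies Assumption 4.1 with $\kappa=1$.

**Unknown limits.** Take the single window $(0,T]$ with $a_1=\epsilon=Z=1$. Then $\nu_1=T/n\ge1$, and every client's feedback is constant. The resulting lower bound is $Nn^2/7200$.

**Rare reports.** If $D_T\ge n$, take the single window $(0,T]$ with $a_1=\delta_T$, $\epsilon=(n/D_T)^{2/3}$ and $Z=1$. Then $\nu_1=1$. Every light client stays within $\delta_T\le\delta_t$ of the limit $0$. The resulting lower bound is $Nn^2(D_T/n)^{2/3}/7200$. If $D_T<n$, this bound follows from the previous case.

**Late changes.** Suppose $\Lambda_T\ge3$, and take $\epsilon=1$. For each even $l$ with $0\le l\le\Lambda_T-3$, use the window $(s_l,s_{l+2}]$ with amplitude $\delta_{s_l}$. There are $\lfloor(\Lambda_T-1)/2\rfloor\ge\Lambda_T/4$ such windows.

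A client of this type reports $0$ through round $s_l$ and its limit $\delta_{s_l}$ afterwards. This is admissible because $\delta_{s_l}\le\delta_t$ for $t\le s_l$. Also, $\delta_{s_l}s_l<64n$ because $s_l<\tau$. Since $s_{l+1}\ge n/\delta_{s_l}$, the parameter of this window satisfies
$$
\nu=\frac{\delta_{s_l}(s_{l+2}-s_l)}n\ge1+\frac{\delta_{s_l}}{\delta_{s_{l+1}}}\ge1+\frac n{D_{s_{l+1}}}.
$$
Hence $\nu^{-2}\le D_{s_{l+1}}/n<64$. By Lemma B.3, the numbers $D_{s_{l+1}}$ grow by a factor of at least $(65/64)^{1-\alpha}$ from one window to the next. We may therefore take
$$
Z=Z_\alpha:=\frac{64}{1-(64/65)^{1-\alpha}}.
$$
The resulting lower bound is $Nn^2\Lambda_T/(28800\sqrt{Z_\alpha})$. If $\Lambda_T\le2$, this bound follows from the first case.

Taking the larger of the last two bounds and dividing by $N^2$ proves the static claim.

**Dynamic regret.** The $\Lambda_T$ term carries over because $\mathrm{Regret}_D\ge\mathrm{Regret}_S$. For the other term, toss an independent fair coin in each round. All light clients report $\delta_T$ on heads and $0$ on tails, which is admissible with limit $0$. The coin is independent of $p^t$, so Lemma 2.1(b) gives
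$$
\mathbb E\big[\ell_t(p^t)-\Phi(\pi_t^2)\big]\ge\frac{(H+Q\delta_T/\sqrt2)^2}K-\frac{H^2+(H+Q\delta_T)^2}{2K}=\frac{(\sqrt2-1)HQ\delta_T}K.
$$
Since $HQ\ge N^2/6$, some realization of the coins has $\mathbb E[\mathcal R_D]\ge D_T/(15K)$. Taking the larger of the two bounds proves the dynamic claim. ∎

### D.3 Proof of Theorem 4.3

Take the single window $(0,T]$ with $a_1=\delta_T$ and $\epsilon=n^2/(16R)$. Give one light client $i$ type $1$ and all other light clients type $0$. Then $\mathbb E^0$ refers to Example 3.1, and (2) gives $\mathbb E^0Y_1\le4\epsilon R/n^2=1/4$.

By (11) and Markov's inequality, the event $A_1\cap\{Y_1\le1\}$ has probability at least $1/2$ in that example. Hence $\mathbb E^0[\mathbb 1_{A_1}/Y_1]\ge1/2$. Inequalities (10) and (13) do not require $\nu_1\ge1$, and they give
$$
\mathbb E[\mathrm{Regret}_S(T)]\ge\frac{\epsilon^2D_T^2}4-\frac{n^2}\epsilon=\frac{n^4D_T^2}{1024R^2}-16R.
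$$
Some realization of the marks attains this bound, and every realization is admissible. ∎
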